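# Abductive forgetting with few new hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explanations that survive abductive forgetting need not be those of any propositional formula. Telling whether they are is known to be $\Pi^p_3$-complete. This is the case $k=0$ of a wider question: whether they are expressed by a formula, of any size, with $k$ new hypotheses that are forgotten in turn. A necessary and sufficient condition is given for every $k$. The problem is $\Pi^p_3$-complete for $k\le 1$, PSPACE-complete for $k=2$ and NEXP-complete for every $k\ge 3$. The least $k$ has a closed form when the explanations are closed under conjunction of manifestations. In general, if $n$ hypotheses are remembered, it can be found in polynomial space up to an additive error of $\lceil\log_2(n+1)\rceil$, while an additive error of $(2/3-\varepsilon)\log_2 n$ is NEXP-hard to achieve.

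## 1 Introduction

Forgetting takes some variables out of a knowledge base and preserves what it says about the others [LR94, LLM03, EKI19]. Usually, what is preserved is the consequences. Liberatore [Lib22] introduced abductive forgetting, which preserves the explanations: each of them stays, with the forgotten hypotheses erased. He showed that the result may be out of reach of propositional logic. His counterexample has the following shape.

**Example 1.** Low fuel on an uphill road explains a stalling engine. Low fuel on a downhill road explains a warning light. No road is both. Once the road is forgotten, low fuel explains the stall and explains the light, but does not explain the two together. No formula behaves this way, since entailing two facts is entailing their conjunction.

The main theorem of that article characterizes when a formula expresses forgetting, and proves that checking this is $\Pi^p_3$-complete. For the cases where none does, the article proposes a remedy: use a formula with some new hypotheses, which are disregarded when reading its explanations. The manual of the car may describe the road by a hundred variables. Two are enough for what Example 1 retains of it.

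The remedy is useful only if the new hypotheses are few, since otherwise nothing has really been forgotten. Two general facts about their number are proved in [Lib22]. One new hypothesis per explanation is always enough. A single one never produces the behavior of Example 1.

The present article extends both the characterization and the complexity theorem from zero new hypotheses to any number $k$. As in the original theorem, all explanations count, not only the minimal ones, and the size of the formula is not bounded. Deciding whether $k$ new hypotheses suffice is complete for the following classes.

| new hypotheses | arbitrary input formula | Horn input formula |
|---|---|---|
| $k=0$ | $\Pi^p_3$ [Lib22] | $\Pi^p_2$ |
| $k=1$ | $\Pi^p_3$ | $\Pi^p_2$ |
| $k=2$ | PSPACE | PSPACE |
| each $k\ge3$ | NEXP | NEXP |

The two jumps are due to the phenomenon of Example 1. Without it, the least number of new hypotheses is exactly $\lceil\log(d+1)\rceil$, where $d$ is the number of times a manifestation can be lost while growing toward the hypotheses of an explanation. With it, the least number is hard even to approximate. If $n$ hypotheses are remembered, polynomial space suffices for an additive error of $\lceil\log(n+1)\rceil$. It does not suffice for $(2/3-\varepsilon)\log n$, unless PSPACE = NEXP. Logarithms are in base two.

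Section 2 defines support with new hypotheses. Section 3 gives the necessary and sufficient conditions. Section 4 proves the table and Section 5 the bounds on approximation. Section 6 describes earlier work and the origin of the techniques, and Section 7 discusses the results.

## 2 Supporting forgetting with new hypotheses

The setting is that of [Lib22]. An *abduction frame* $\langle F,I,C\rangle$ consists of a propositional formula $F$ and two disjoint sets of variables, the hypotheses $I$ and the manifestations $C$. The formula may have other variables as well. An *explanation* $E\Rightarrow M$ pairs a set of hypotheses with a nonempty set of manifestations. Clauses are written $E\to m$ and $E\to\bot$, and juxtaposition stands for union.

Given the variables to remember $R$, let $A=I\cap R$, $B=C\cap R$ and $n=|A|$.

**Definition 1.** The set $\mathrm{forget}(F,R)$ comprises the explanations $E\Rightarrow M$ with $E\subseteq A$ and $M\subseteq B$ such that $F\cup E\cup D$ is consistent and entails $M$ for some $D\subseteq I\setminus R$.

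This is summarizing in the terminology of [Lib22]. The other form defined there, focusing, gives the same set, because whatever explains $MM'$ also explains $M$.

If $\mathrm{forget}(F,R)$ contains $E\Rightarrow M$, it contains $E\Rightarrow M'$ for all nonempty $M'\subseteq M$. *All sets of explanations in this article are assumed to have this property*, which is called consequential monotony.

**Definition 2.** A set of explanations $S$ over hypotheses $A$ and manifestations $B$ is *$k$-supported* if $S=\mathrm{forget}(G,A\cup B)$ for some frame $\langle G,A\cup H,B\rangle$, where $H$ is a set of $k$ new hypotheses. The least such $k$ is $\mathrm{new}(S)$.

Being $0$-supported is being supported by a formula in the sense of [Lib22]. A $k$-supported set is also $(k+1)$-supported, since a hypothesis can be left unused.

For $E\subseteq A$, let
$$S(E)=\{M\mid E\Rightarrow M\in S\}\cup\{\emptyset\}.$$
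This family is closed under subsets. Three notions are used throughout.

- An explanation $E\Rightarrow M$ of $S$ is *full* if $M$ is maximal in $S(E)$. The two sides of a full explanation $p$ are denoted $E_p$ and $M_p$.
- A set of hypotheses is *live* if it is contained in $E_p$ for some full explanation $p$.
- The *width* of $S$ is the largest number of full explanations with the same hypotheses.

## 3 Necessary and sufficient conditions

### 3.1 Any number of new hypotheses

Every explanation that results from forgetting has lost some hypotheses. The condition says that they can be put back without creating other explanations.

**Definition 3 (Valid labeling).** A *labeling* of $S$ over $H$ assigns a set $\lambda(p)\subseteq H$ to each full explanation $p$. For a full explanation $q$ and a set $E\subseteq E_q$, let
$$U(E,q)=\bigcup\{M_p\mid p\text{ is full},\ E_p\subseteq E,\ \lambda(p)\subseteq\lambda(q)\}.$$
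The explanations $p$ in this union are said to *contribute* to it. The labeling is *valid* if $U(E,q)\in S(E)$ for all such $q$ and $E$.

**Theorem 1.** *A set of explanations is $k$-supported if and only if it has a valid labeling over $k$ hypotheses.*

*Proof.* Let $S=\mathrm{forget}(G,A\cup B)$. For each full $p$, choose $\lambda(p)\subseteq H$ such that $G\cup E_p\cup\lambda(p)$ is consistent and entails $M_p$. If $E\subseteq E_q$, then $G\cup E\cup\lambda(q)$ is consistent. It entails $M_p$ for every $p$ that contributes to $U(E,q)$. Therefore $U(E,q)\in S(E)$.

Conversely, let $\lambda$ be valid. Let $G$ comprise:

- $E_p\lambda(p)\to m$ for every full $p$ and every $m\in M_p$;
- $X\to\bot$ for every $X\subseteq A\cup H$ that is contained in no $E_q\cup\lambda(q)$.

Let $E\subseteq A$ and $D\subseteq H$. The set $G\cup E\cup D$ is consistent exactly when $E\subseteq E_q$ and $D\subseteq\lambda(q)$ for some full $q$. In this case, the manifestations it entails are those in the sets $M_p$ with $E_p\subseteq E$ and $\lambda(p)\subseteq D$. They form a subset of $U(E,q)\in S(E)$. Forgetting $H$ thus produces only explanations of $S$. It produces every full explanation $q$, by taking $E=E_q$ and $D=\lambda(q)$, and hence all of $S$. ∎

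Most lower bounds below use validity only through pairs of explanations.

**Definition 4 (Exclusion).** A full explanation $p$ *excludes* a full explanation $q$ if at least one of the following holds:

- (X1) $E_p\subseteq E_q$ and $M_p\not\subseteq M_q$;
- (X2) $M_p\notin S(E)$ for some $E$ with $E_p\subseteq E\subseteq E_q$.

**Lemma 1.** *If $\lambda$ is valid and $p$ excludes $q$, then $\lambda(p)\not\subseteq\lambda(q)$. In particular, distinct full explanations with the same hypotheses have incomparable labels.*

*Proof.* Assume $\lambda(p)\subseteq\lambda(q)$ and $E_p\subseteq E\subseteq E_q$. Then $M_p\subseteq U(E,q)\in S(E)$, so (X2) fails. Moreover $M_p\cup M_q\subseteq U(E_q,q)\in S(E_q)$. The maximality of $M_q$ gives $M_p\subseteq M_q$, so (X1) fails. For the second claim, distinct full explanations with the same hypotheses exclude each other by (X1). ∎

### 3.2 The conjunctive case and one new hypothesis

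A set $S$ meets the *conjunctive condition* of [Lib22] if it contains $E\Rightarrow M_1M_2$ whenever it contains $E\Rightarrow M_1$ and $E\Rightarrow M_2$. Equivalently, its width is at most one. The only remaining obstacle to support is that adding hypotheses may lose manifestations.

**Definition 5 (Drops).** A *drop* is a pair of live sets $E\subseteq E'$ such that $E\Rightarrow m\in S$ and $E'\Rightarrow m\notin S$ for some manifestation $m$. The number $d(S)$ is the largest $d$ for which there are drops $(E_1,E_1'),\dots,(E_d,E_d')$ with $E_i'\subseteq E_{i+1}$ for all $i<d$.

The overreaching monotony condition of [Lib22] is $d(S)=0$. The next theorem is an analogue of Markov's theorem on the number of negations in a circuit [Mar58].

Numbers are used as labels by identifying each with the set of positions of the ones in its binary representation. If the set of $i$ is contained in the set of $j$, then $i\le j$.

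**Theorem 2.** *If $S$ meets the conjunctive condition, then $\mathrm{new}(S)=\lceil\log(d(S)+1)\rceil$.*

*Proof.* Let $d=d(S)$, and let $g(E)$ be the largest member of $S(E)$.

For the lower bound, assume $d\ge1$ and take $d$ drops as in Definition 5. Let $p_i$ be $E_i\Rightarrow g(E_i)$ for $i\le d$. Since $E_d'$ is live, it is contained in the hypotheses of some full explanation $p_{d+1}$. If $i<j$, then $p_i$ excludes $p_j$ by (X2) with $E=E_i'$. A valid labeling therefore uses at least $d+1$ distinct labels.

For the upper bound, let $\delta(E)$ be the largest length of a sequence of drops as in Definition 5 with $E\subseteq E_1$, or zero if there is none. If $E\subseteq E'$, then $\delta(E)\ge\delta(E')$, and the inequality is strict when $(E,E')$ is a drop. Label $p$ with the number $\delta(E_p)\le d$. This takes $\lceil\log(d+1)\rceil$ hypotheses. If $p$ contributes to $U(E,q)$, then
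$$\delta(E_p)\le\delta(E_q)\le\delta(E)\le\delta(E_p).$$
The pair of live sets $(E_p,E)$ is therefore not a drop, which means $M_p\subseteq g(E)$. Hence $U(E,q)\subseteq g(E)$, and the labeling is valid. ∎

**Corollary 1.** *For $k\in\{0,1\}$, a set $S$ is $k$-supported if and only if it meets the conjunctive condition and $d(S)\le k$.*

*Proof.* A set of at most one element has no incomparable subsets. The conjunctive condition is therefore necessary by Lemma 1. The rest is Theorem 2. ∎

The case $k=0$ is the characterization in [Lib22].

**Example 2.** Let $n$ be even, let $m$ be the only manifestation, and let $S$ contain $E\Rightarrow m$ exactly when $|E|$ is even. The conjunctive condition holds and $d(S)=n/2$. Exactly $\lceil\log(n/2+1)\rceil$ new hypotheses are needed.

### 3.3 Two new hypotheses

Validity involves unions of arbitrarily many explanations. With two hypotheses $H=\{a,a'\}$, it reduces to binary clauses.

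Each full explanation $p$ is given two variables $a_p$ and $a'_p$, which mean $a\in\lambda(p)$ and $a'\in\lambda(p)$. Their evaluations are then the labelings.

**Definition 6.** The formula $\Phi(S)$ comprises:

1. the clauses $a_p\vee a'_p$, $\ a_p\vee\neg a'_q$, $\ \neg a_q\vee a'_p$ and $\neg a_q\vee\neg a'_q$, whenever $p$ excludes $q$;
2. the clause $\neg a_q\vee\neg a'_q$, whenever $S(E)$ has more than one maximal member for some $E\subseteq E_q$.

**Theorem 3.** *A set $S$ is $2$-supported if and only if $\Phi(S)$ is satisfiable.*

*Proof.* The four clauses of the first kind are equivalent to $(a_p\wedge\neg a_q)\vee(a'_p\wedge\neg a'_q)$, that is, to $\lambda(p)\not\subseteq\lambda(q)$. A clause of the second kind says $\lambda(q)\neq H$.

A valid labeling satisfies the first kind by Lemma 1. It satisfies the second because $\lambda(q)=H$ would make $U(E,q)$ include two distinct maximal members of $S(E)$.

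Conversely, let $\lambda$ satisfy $\Phi(S)$, and let $E\subseteq E_q$. There are two cases.

- $S(E)$ has one maximal member. An explanation $p$ that contributes to $U(E,q)$ does not exclude $q$, so $M_p\in S(E)$ by (X2). All these sets $M_p$ are contained in the maximal member, and so is their union.
- $S(E)$ has more than one. Take two full explanations with hypotheses $E$. They exclude each other, so their labels are $\{a\}$ and $\{a'\}$. Since $\lambda(q)\ne H$, one of the two, say $q'$, has $\lambda(q)\subseteq\lambda(q')$. An explanation $p$ that contributes to $U(E,q)$ has $\lambda(p)\subseteq\lambda(q')$, and so does not exclude $q'$. By (X1), $M_p\subseteq M_{q'}$. Hence $U(E,q)\subseteq M_{q'}$.

In both cases $U(E,q)\in S(E)$. ∎

## 4 Complexity

The problem *$k$-support* takes a frame $\langle F,I,C\rangle$ and a set $R$, and asks whether $S=\mathrm{forget}(F,R)$ is $k$-supported. All reductions are polynomial-time many-one.

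### 4.1 Membership

**Lemma 2.** *For $k\le1$, $k$-support is in $\Pi^p_3$, and in $\Pi^p_2$ if $F$ is Horn. For $k=2$ it is in PSPACE. For every $k$ it is in NEXP, even if $k$ is part of the input.*

*Proof.* Whether $E\Rightarrow M\in S$ is decided by guessing $D$ and testing consistency and entailment. This is in $\Sigma^p_2$, and in NP if $F$ is Horn.

Let $k\le1$. By Corollary 1, a negative instance has one of two witnesses. The first is a triple $E,M_1,M_2$ that violates the conjunctive condition. The second is a sequence of $k+1$ drops, with their lost manifestations and an explanation showing that the last set is live. Either can be guessed and then verified by constantly many membership queries to $S$. The complement of the problem is thus in $\Sigma^p_3$, and in $\Sigma^p_2$ if $F$ is Horn.

Let $k=2$. A set of binary clauses is unsatisfiable exactly when some variable and its negation reach each other in its implication graph [APT79]. The literals of $\Phi(S)$ have names of polynomial length. Whether two of them form a clause is decided in polynomial space, by enumerating sets of hypotheses and manifestations. Reachability is then in polynomial space by Savitch's theorem [Sav70].

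For arbitrary $k$, the answer is positive if $k\ge|I\setminus R|$, as $F$ itself shows. Otherwise, compute $S$, guess a labeling and check Definition 3, all in exponential time. ∎

### 4.2 Hardness for at most one new hypothesis

The reductions are easier to describe by their explanations than by their formulae. The next lemma converts the former into the latter. Sets are given to circuits as characteristic vectors.

**Lemma 3.** *Let $\varphi(E,N,Y,Z)$ be a Boolean circuit whose inputs are a set $E\subseteq A$, a set $N\subseteq B$ and two vectors of bits $Y$ and $Z$. A frame $\langle F,I,B\rangle$ with $A\subseteq I$ and*
$$\mathrm{forget}(F,A\cup B)=\{E\Rightarrow M\mid \exists N\supseteq M\ \exists Y\ \forall Z\,.\,\varphi(E,N,Y,Z)\}$$
*can be built in polynomial time. If $Z$ is empty, $F$ is Horn.*

*Proof.* Assume the circuit is made of binary NAND gates and has output gate $o$. Call $t_m$ the input that means $m\in N$. Each input or gate $v$ gets two variables $v^+$ and $v^-$. For the input that means $e\in E$, the variable $e^+$ is the hypothesis $e$ itself. The set $I$ comprises both variables of every input not in $Z$. The clauses of $F$ are:
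$$
\begin{array}{ll}
v^+v^-\to\bot & \text{for every input } v,\\
z^+\vee z^- & \text{for every } z\in Z,\\
u^-\to g^+,\quad v^-\to g^+,\quad u^+v^+\to g^- & \text{for every gate } g=\mathrm{NAND}(u,v),\\
o^+t_m^+\to m & \text{for every } m\in B.
\end{array}
$$

Every evaluation of the inputs gives a *canonical model* of $F$. In it, $v^+$ is true exactly when $v$ evaluates to $1$, $v^-$ exactly when $v$ evaluates to $0$, and $m$ exactly when both $o$ and $t_m$ evaluate to $1$.

Assume $\forall Z\,.\,\varphi(E,N,Y,Z)$. Let $D$ comprise $e^-$ for $e\in A\setminus E$, together with the variables that describe $N$ and $Y$. A canonical model shows that $F\cup E\cup D$ is consistent. Each of its models makes exactly one variable of each input true, and so defines an evaluation that extends $E$, $N$ and $Y$. By induction on the circuit, the model satisfies the variable that describes the value of each gate. It therefore satisfies $o^+$, and hence all of $N$.

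Conversely, let $F\cup E\cup D$ be consistent and entail $M\neq\emptyset$, where $D\subseteq I\setminus A$. Evaluate an input $v\notin Z$ to $1$ exactly when $v^+\in E\cup D$. This gives the set $E$ itself and some $N$ and $Y$. If $v^-\in D$, then $v$ evaluates to $0$ by consistency. For every $Z$, the canonical model thus satisfies $E\cup D$, and consequently $M$. This means that $M\subseteq N$ and that $\varphi(E,N,Y,Z)$ holds. ∎

In particular, a set of explanations recognized by a given circuit is the result of forgetting from a Horn formula that can be built in polynomial time.

**Lemma 4.** *For $k\le1$, $k$-support is $\Pi^p_3$-hard, and $\Pi^p_2$-hard for Horn formulae. Two manifestations suffice.*

*Proof.* Given $\forall X\exists Y\forall Z\,.\,\psi$, apply Lemma 3 with $A=X$, $B=\{m,m'\}$ and $\varphi=(N\ne B)\vee\psi(E,Y,Z)$. Every $E$ explains $m$ and explains $m'$. It explains $mm'$ exactly when $\exists Y\forall Z\,.\,\psi(E,Y,Z)$.

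If the quantified formula is true, the result is supported by $m\wedge m'$. Otherwise, the result violates the conjunctive condition and is not $1$-supported. Taking $Z$ empty gives the Horn case. ∎

### 4.3 Hardness for two or more new hypotheses

The reduction is from graph coloring. It has two parts. One encodes the graph. The other uses up all labels that the encoding does not need. They are joined by the following operation.

**Definition 7 (Stack).** Let $S_1,\dots,S_t$ be sets of explanations over pairwise disjoint alphabets, with hypotheses $A_1,\dots,A_t$. Let $c_1,\dots,c_t$ be further hypotheses, and let $P_i=\bigcup_{j<i}(A_j\cup\{c_j\})$. The *stack* of the parts $S_1,\dots,S_t$ is
$$\{P_iE\Rightarrow M\mid 1\le i\le t,\ E\Rightarrow M\in S_i\}.$$

The variables $c_j$ in an explanation identify its part. The full explanations of the stack are therefore the copies of the full explanations of the parts.

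**Lemma 5.** *A labeling of a stack is valid if and only if it is valid on each part and no label of a part is contained in a label of a later part.*

*Proof.* A full explanation excludes those of all later parts by (X1). The condition on containment is thus necessary, and can be assumed for the rest of the proof.

Let $q$ be in part $i$, and let $E\subseteq E_q$. Earlier parts do not contribute to $U(E,q)$ because of their labels. Later parts do not because $c_i\notin E$. If $P_i\not\subseteq E$, the union is empty. Otherwise, it equals the corresponding union in $S_i$ for $E\setminus P_i$, and the family it must belong to is $S_i(E\setminus P_i)$. ∎

A *succinct graph* $\Gamma$ is an undirected loopless graph on $\{0,1\}^b$ whose adjacency relation is given by a circuit [GW83]. Deciding whether a succinct graph is 3-colorable is NEXP-complete [PY86].

Deciding whether it is 2-colorable is PSPACE-hard, by a standard argument (compare [LB90]) that is recalled here. Take a deterministic polynomial-space machine with a single accepting configuration. Encode configurations by strings of $e\ge1$ bits, with halting configurations and meaningless strings being their own successors. For $0\le i<2^e$, join $(X,i)$ to $(X',i+1)$, where $X'$ is the successor of $X$. The result is a forest in which each tree has one vertex at time $2^e$. Add an edge from the initial configuration at time $0$ to the accepting one at time $2^e$. It closes a cycle exactly when the machine accepts, and that cycle is odd. Hardness follows since PSPACE is closed under complement.

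A graph is encoded as follows, for $w\in\{2,3\}$ colors, which are the elements of $\mathbb Z_w$.

There are $4b$ hypotheses: one for each value of each bit of a *left* vertex and of a *right* vertex. A set of hypotheses is *coherent* if it gives no bit both values. A coherent set *specifies* the left vertex if it gives a value to all its bits, and likewise for the right one. The sets that specify only a left vertex $u$, only a right vertex $v$, or both, and contain nothing else, are written $[u,\cdot]$, $[\cdot,v]$ and $[u,v]$.

The manifestations are $x_j$ and $y_j$ for $j\in\mathbb Z_w$. A pair of colors $(j,l)$ is *allowed* for $(u,v)$ if $j=l$ in case $u=v$, and $j\neq l$ in case $u$ and $v$ are adjacent. For coherent $E$, let
$$
N_j(E)=\begin{cases}
\emptyset & \text{if $E$ specifies neither vertex,}\\
\{x_j\} & \text{if it specifies only the left one,}\\
\{y_j\} & \text{if it specifies only the right one,}\\
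\{x_j\}\cup\{y_l\mid (j,l)\text{ is allowed for }(u,v)\} & \text{if it specifies both, as $u$ and $v$.}
\end{cases}
$$
As a result:
$$
\begin{aligned}
N_l([u,\cdot])\subseteq N_j([u,v]) &\iff l=j,\\
N_l([\cdot,v])\subseteq N_j([u,v]) &\iff (j,l)\text{ is allowed for }(u,v).
\end{aligned}\tag{1}
$$

Section 5 needs $r$ disjoint copies of this alphabet, called coordinates. A set of hypotheses is then a tuple $E=(E^1,\dots,E^r)$, which is coherent if all its components are. For $j\in\mathbb Z_w^r$, let $N_j(E)$ be the union of the sets $N_{j_i}(E^i)$, each taken in its own coordinate. Define
$$T_w^r(\Gamma)=\{E\Rightarrow M\mid E\text{ is coherent and }M\subseteq N_j(E)\text{ for some }j\in\mathbb Z_w^r\}.$$
If $E$ is coherent and each of its components specifies a vertex, the $w^r$ sets $N_j(E)$ are pairwise incomparable. They give the full explanations with hypotheses $E$.

**Lemma 6.** *If $\Gamma$ is $w$-colorable, then $T_w^r(\Gamma)$ has a valid labeling whose labels come from any given family of $w^r$ pairwise incomparable sets.*

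*Proof.* Let $\chi$ be a proper coloring, and first consider one coordinate. For $s\in\mathbb Z_w$ and coherent $E$, let $f_s(E)=N_{\chi(z)+s}(E)$, where $z$ is the left vertex if $E$ specifies it and the right vertex otherwise. Let $f_s(E)=\emptyset$ if $E$ specifies neither.

If $E\subseteq E'$ are coherent, then $f_s(E)\subseteq f_s(E')$. The only nontrivial case is that $E$ specifies just the right vertex $v$, while $E'$ also specifies a left vertex $u$. The containment then holds because $(\chi(u)+s,\chi(v)+s)$ is allowed for $(u,v)$.

For $s\in\mathbb Z_w^r$, define $f_s$ coordinate by coordinate. It is still monotone. Index the given sets as $D_s$. Every full explanation $p$ has $M_p=f_s(E_p)$ for some $s$. Choose one such $s$ and let $\lambda(p)=D_s$.

If $\lambda(q)=D_s$ and $p$ contributes to $U(E,q)$, then $\lambda(p)=D_s$ by incomparability. Hence $M_p=f_s(E_p)\subseteq f_s(E)$. The union $U(E,q)$ is therefore contained in $f_s(E)$, which is one of the sets $N_j(E)$. ∎

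**Lemma 7.** *The problem $k$-support is PSPACE-hard for $k=2$ and NEXP-hard for every fixed $k\ge3$. This holds for Horn formulae with a number of manifestations that depends only on $k$.*

*Proof.* Let $w=\min(k,3)$ and $t=2^k-w-1$. Let $S$ be the stack of
$$\{\emptyset\Rightarrow z_1\},\ \dots,\ \{\emptyset\Rightarrow z_t\},\ T_w^1(\Gamma),$$
where the $z_i$ are new manifestations. It has $t+2w$ manifestations. A circuit recognizing it can be built in polynomial time from that of $\Gamma$. By Lemma 3, so can a Horn formula whose forgetting is $S$. What remains to prove is that $S$ is $k$-supported if and only if $\Gamma$ is $w$-colorable.

Let $\Gamma$ be $w$-colorable. Label the last part with $w$ singletons by Lemma 6. Exactly $t$ nonempty subsets of $H$ remain. Assign them to the first $t$ parts in order of nonincreasing size. Every labeling of $\{\emptyset\Rightarrow z_i\}$ is valid, and no label is contained in a label of a later part. By Lemma 5, the labeling is valid.

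Conversely, take a valid labeling over $k$ hypotheses. By Lemma 5, the labels of the first $t$ parts are distinct, nonempty and not used in the last part. This leaves at most $w$ nonempty labels for the last part.

Each of the sets $[u,\cdot]$, $[\cdot,v]$ and $[u,v]$ has $w\ge2$ full explanations. Their labels are pairwise incomparable, hence distinct and nonempty. All these sets therefore use the same $w$ labels, each exactly once.

Fix one of these labels. Let $\alpha(u)$, $\beta(v)$ and $j(u,v)$ be the indices of the full explanations that carry it at $[u,\cdot]$, $[\cdot,v]$ and $[u,v]$. Explanations with equal labels do not exclude each other. By (X1) and (1), $\alpha(u)=j(u,v)$, and $(\alpha(u),\beta(v))$ is allowed for $(u,v)$. The pairs with $u=v$ give $\alpha=\beta$. The adjacent pairs then show that $\alpha$ is a proper coloring. ∎

### 4.4 Complexity characterization

**Theorem 4.** *Deciding whether $\mathrm{forget}(F,R)$ is $k$-supported is:*

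- *$\Pi^p_3$-complete for $k=0$ and for $k=1$, and $\Pi^p_2$-complete in both cases if $F$ is Horn;*
- *PSPACE-complete for $k=2$, also if $F$ is Horn;*
- *NEXP-complete for every fixed $k\ge3$ and when $k$ is part of the input, also if $F$ is Horn.*

*For each fixed $k$, hardness holds with a constant number of manifestations.*

*Proof.* Membership is Lemma 2. Hardness is Lemma 4 and Lemma 7. ∎

## 5 Approximation

Since the least number of new hypotheses is so hard to find, a few more than necessary may be acceptable. This section shows that a logarithmic excess brings the problem into polynomial space, and that a somewhat smaller logarithmic excess leaves it NEXP-hard.

### 5.1 Membership

Let $\sigma(w)$ be the least $s\ge0$ such that $\binom{s}{\lfloor s/2\rfloor}\ge w$. By Sperner's theorem [Spe28], it is the least size of a set that has $w$ pairwise incomparable subsets.

**Lemma 8.** *If $S$ has $n$ hypotheses and width $w$, then*
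$$\sigma(w)\le\mathrm{new}(S)\le\sigma(w)+\lceil\log(n+1)\rceil.$$

*Proof.* The lower bound follows from Lemma 1.

For the upper bound, split $H$ into $H_1$ of size $\sigma(w)$ and $H_2$ of size $\lceil\log(n+1)\rceil$. For each $E$, give the full explanations with hypotheses $E$ pairwise incomparable subsets of $H_1$. Add to each of them the number $n-|E|$, written in $H_2$.

Let $p$ contribute to $U(E,q)$. Comparing the labels on $H_2$ gives $|E_p|\ge|E_q|$, and so $E_p=E=E_q$. Comparing them on $H_1$ then gives $p=q$. Either $U(E,q)$ is empty, or $E=E_q$ and $U(E,q)=M_q$. The labeling is valid. ∎

### 5.2 Hardness

Two known theorems are used.

**Probabilistically checkable proofs** [BFL91; see also AB09, Chapter 11]. Every language in NEXP has a randomized polynomial-time verifier that nonadaptively queries an exponentially long proof. For inputs in the language, some proof is always accepted. For the other inputs, every proof is rejected with probability at least $1/2$.

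**Parallel repetition** [Raz98; Hol09, Theorem 4]. In a two-prover game, a pair of questions is drawn from a distribution. Each prover answers its own question without seeing the other, and a predicate of the questions and answers tells whether they win. The *value* is the best probability of winning. If it is at most $1-\eta$ and each prover has three possible answers, the probability of winning all of $\ell$ independent copies played simultaneously is at most $(1-\eta^3/6000)^{\ell/\log 9}$.

A graph is *$\gamma$-far from colorable* if, for some distribution on its edges, every map from the vertices to $\mathbb Z_3$ makes a random edge monochromatic with probability at least $\gamma$. The following lemma is a routine consequence of the first theorem.

**Lemma 9.** *For every language $L$ in NEXP, an input $x$ can be mapped in polynomial time to a succinct graph that is 3-colorable if $x\in L$, and $1/\mathrm{poly}(|x|)$-far from colorable otherwise.*

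*Proof.* For each random string $\rho$, write the test of the verifier as a 3-CNF formula $\Psi_\rho$ of polynomial size. Its variables are the queried bits of the proof and some variables private to $\rho$. A proof is accepted on $\rho$ exactly when it extends to a model of $\Psi_\rho$.

Apply the textbook reduction from 3-satisfiability to 3-colorability [GJS76] to the conjunction of all $\Psi_\rho$. The graph has a reference triangle with a vertex for truth, two literal vertices per variable and a gadget per clause. The names of the private literals and of the gadget vertices include $\rho$, which makes adjacency decidable in polynomial time. The graph is 3-colorable if $x\in L$.

Let $x\notin L$, and take any map from the vertices to $\mathbb Z_3$. It defines a proof, in which a bit is true when its positive literal has the color of the truth vertex. Let $\Gamma_\rho$ be the subgraph that encodes $\Psi_\rho$, including the reference triangle. If the map is proper on $\Gamma_\rho$, the proof is accepted on $\rho$. At least half of the graphs $\Gamma_\rho$ thus have a monochromatic edge, and each has polynomially many edges. The required distribution picks a random $\rho$ and then a random edge of $\Gamma_\rho$. ∎

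By Lemma 6, a colorable graph needs only $3^r$ labels. A graph far from colorable needs many more, because a label can hardly be reused along a chain of sets of hypotheses. The chain follows the multilayered construction of Dinur, Guruswami, Khot and Regev [DGKR05].

**Lemma 10.** *There is a constant $K$ with the following property. Let $\Gamma$ be $\gamma$-far from colorable, let $h\ge1$ and $\ell\ge K\gamma^{-3}\log(h+1)$ be integers, and let $r=h\ell$. Then every valid labeling of $T_3^r(\Gamma)$ uses at least $(h+1)3^r/2$ distinct labels.*

*Proof.* Consider the following game. An edge $uv$ is drawn from the distribution, with an arbitrary fixed orientation. The first question $Q$ is $[u,v]$ or $[v,v]$, with equal probability. The second question $Q'$ is the left or the right half of $Q$, with equal probability. The provers answer $j$ and $j'$ in $\mathbb Z_3$, and win if $N_{j'}(Q')\subseteq N_j(Q)$.

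Let $\alpha(u)$ and $\beta(v)$ be the answers of the second prover to $[u,\cdot]$ and $[\cdot,v]$. If the provers win on all four pairs of questions of an edge $uv$, then (1) gives $\alpha(u)\neq\beta(v)=\alpha(v)$. They therefore lose on at least one of the four pairs of each edge that $\alpha$ makes monochromatic. The value is at most $1-\gamma/4$. For a suitable $K$, the value of $\ell$ simultaneous copies is at most $1/(h+1)^2$.

Draw $r$ independent pairs of questions $(Q_i,Q_i')$. Divide the coordinates into $h$ blocks of size $\ell$. For $0\le a\le h$, let $E_a$ have component $Q_i$ in the coordinates of the first $a$ blocks, and $Q_i'$ in the others. Then $E_0\subseteq\dots\subseteq E_h$.

Each $E_a$ has $3^r$ full explanations, and their labels are distinct. For a label $D$, let $\nu_D$ be the number of indices $a$ such that $D$ is used at $E_a$. In every outcome,
$$\sum_D\nu_D=(h+1)3^r.\tag{2}$$

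Fix $D$ and $a<a'$, and condition on all pairs of questions outside block $a+1$. The set $E_{a'}$ now depends only on the first questions of that block, and $E_a$ only on the second questions. This gives a strategy for $\ell$ copies of the game. Each prover builds its set and looks for the full explanation labeled $D$ there. It answers with block $a+1$ of the index of that explanation, or arbitrarily if there is none.

If $D$ is used at both $E_a$ and $E_{a'}$, with indices $j'$ and $j$ respectively, then $N_{j'}(E_a)\subseteq N_j(E_{a'})$ by Lemma 1. This containment holds in each coordinate, so the provers win all copies. The probability that $D$ is used at both sets is therefore at most $1/(h+1)^2$.

Every integer $\nu\ge0$ satisfies $\nu\le1+\binom{\nu}{2}$. The expectation of $\nu_D$ is thus at most $1+\binom{h+1}{2}/(h+1)^2\le2$. Taking expectations in (2) proves the claim. ∎

**Theorem 5.** *Let $S=\mathrm{forget}(F,R)$ have $n$ remembered hypotheses.*

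1. *A number between $\mathrm{new}(S)$ and $\mathrm{new}(S)+\lceil\log(n+1)\rceil$ can be computed in polynomial space.*
2. *For every fixed $0<\varepsilon<2/3$, with $k$ part of the input, it is NEXP-hard to distinguish $\mathrm{new}(S)\le k$ from $\mathrm{new}(S)>k+(2/3-\varepsilon)\log n$. This holds even if $F$ is Horn.*

*Proof.* The width is computed in polynomial space by enumerating and counting. The first claim follows from Lemma 8.

For the second, take the graph $\Gamma$ on $\{0,1\}^b$ that Lemma 9 gives for an input $x$, and let $\gamma$ be the bound stated there. Let $\pi$ be an integer, polynomial in $|x|$, that exceeds $b$, $1/\gamma$ and a sufficiently large constant. Fix an integer $e\ge1$ such that
$$(2/3-\varepsilon)(3/2+7/e)<1.$$
Let $h=\pi^e$, $\ell=\lceil K\pi^3\rceil\lceil\log(h+1)\rceil=O(\pi^4)$, $r=h\ell$ and $t=\lfloor\sqrt r\rfloor$.

Let $S$ be the stack of $t$ copies of $T_3^r(\Gamma)$. By Lemma 3, it results from forgetting in a Horn formula built in polynomial time. It has $n=t(4br+1)=O(\pi^7h^{3/2})$ hypotheses, so
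$$\log n\le(3/2+7/e)\log h+O(1).\tag{3}$$

By Stirling's formula, there is an absolute constant $\kappa>0$ such that
$$\binom{k}{\lfloor k/2\rfloor-i}\ge\kappa\,\frac{2^k}{\sqrt k}$$
for all large $k$ and all $0\le i\le\sqrt k$. Fix an integer $c\ge0$ with $\kappa2^c\ge2$, and let
$$k=\lceil\log(3^r\sqrt r)\rceil+c.$$
Since $r$ is large, $r\le k\le4r$. For every $i\le t$, a set of $k$ hypotheses therefore has at least $3^r$ subsets of size $\lfloor k/2\rfloor-i$.

If $x\in L$, label the $i$-th copy with sets of this size by Lemma 6. Later copies have strictly smaller labels, so the labeling is valid by Lemma 5. Hence $\mathrm{new}(S)\le k$.

If $x\notin L$, take any valid labeling. Different copies share no label by Lemma 5, and each uses at least $(h+1)3^r/2$ labels by Lemma 10. Hence
$$2^{\mathrm{new}(S)}\ge t(h+1)3^r/2\ge h\,3^r\sqrt r/4,$$
which gives $\mathrm{new}(S)\ge k+\log h-c-3$. By (3) and the choice of $e$, this exceeds $k+(2/3-\varepsilon)\log n$, since $\pi$ is large. ∎

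## 6 Related work

The closest work is [Lib22]. Abductive forgetting, the idea of supporting it by new hypotheses, and the case $k=0$ of Corollary 1 and of Theorem 4 for arbitrary formulae are from there. So is the necessity of the conjunctive condition for $k=1$. That article also sketches a construction with one new hypothesis, which is not guaranteed to succeed. Corollary 1 tells exactly when one hypothesis is enough. The formula in Theorem 1 is a labeled variant of its tentative-supporting formula.

The size of formulae after consequential forgetting is studied in [Lib20a], and the use of new variables to reduce it in [Lib20b]. There, new variables save space but are never needed for expressibility. Here, they are needed however large the formula is allowed to be. Forgetting may also be inexpressible in answer set programming, where the complexity of recognizing such cases has been investigated [GKLW17].

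Markov [Mar58] proved that a system of Boolean functions needs exactly $\lceil\log(d+1)\rceil$ negations, where $d$ is its largest number of decreases along a chain. Theorem 2 takes its measure and its form from that result, with forgotten hypotheses in the place of negations.

The passage from graph problems to PSPACE and NEXP through succinct inputs is classical [GW83, PY86, LB90]. The allowed pairs of Section 4.3 are those of the usual two-prover coloring game. Lemma 6 varies a solution so that it covers all local answers. This idea comes from the hardness proofs for the chromatic number [FK98] and for the domatic number [FHKS02], the latter also based on 3-coloring. The layers and the pairwise counting of Lemma 10 are adapted from [DGKR05]. Unlike there, all layers have the same number of answers, which makes each of them require equally many labels.

## 7 Conclusions

Abductive forgetting leaves propositional logic for two reasons, the failure of overreaching monotony and the failure of the conjunctive condition. They are equally hard to detect [Lib22], but not equally hard to repair. The first alone costs at most $\lceil\log(n+1)\rceil$ new hypotheses, and the exact number is read off a chain of drops. The second forces a choice of labels among explanations with the same hypotheses, and these choices interact across exponentially many explanations.

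This limits what other characterizations can exist. Support with two new hypotheses has no test in the polynomial hierarchy unless the hierarchy equals PSPACE. Support with three has no polynomial-time test and no polynomial-time verifiable certificates, even for Horn formulae. The latter statement is unconditional, since NP differs from NEXP.

Some problems remain. The additive error achievable in polynomial space is located only between $(2/3-\varepsilon)\log n$ and $\lceil\log(n+1)\rceil$, assuming PSPACE $\ne$ NEXP. Minimal explanations are not covered, and the proofs do not apply to them directly because they lack consequential monotony. Finally, the formula of Theorem 1 may be exponentially large, and the trade-off between its size and its number of new hypotheses is not addressed here.
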